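# The Reach of Selfish Learning in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead and Stable Opponent Shaping converge locally to stable fixed points, but miss many Nash equilibria. We determine how far such guarantees can be extended for *selfish* learners, who move in turn and never raise their own loss. We consider Nash equilibria whose game Hessian is invertible with positive definite diagonal blocks, and assume that each player has at least two parameters. Such an equilibrium can be made attracting by a periodic schedule of small selfish gradient steps if and only if no strongly connected component of its Hessian is the saddle of a weighted potential. One game-independent algorithm converges locally to all these equilibria. In quadratic games, no selfish algorithm converges locally to any of the remaining ones, which include some strong Nash equilibria. Behind these results is a dichotomy that needs no genericity assumption: a strongly connected Hessian either has a weighted potential, or its selfish steps generate exactly the matrices with determinant in $(0,1)$.

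## 1 Introduction

With a single loss, moving downhill severely limits where a learner can go. Sublevel sets are never left, so a saddle cannot attract all points near it. With several losses, each player can move downhill on their own objective while pushing the others uphill. It is not obvious whether any constraint survives.

This question underlies the choice of solution concept in differentiable games. Following [Bal], Letcher [Let] observes that Nash equilibria of potential games can be saddles of the potential. This motivates a restriction to *stable fixed points* (SFP), where the game Hessian is positive semi-definite. Local convergence to SFP with invertible Hessian is proved for Consensus Optimisation (CO), Symplectic Gradient Adjustment (SGA), lookahead and Stable Opponent Shaping (SOS); see also [Let2] and [Ma]. The same thesis objects that CO and SGA can make players act against their own loss, exhibits a desirable Nash equilibrium from which SGA and lookahead diverge, and closes by asking for an algorithm that converges to *strong* Nash equilibria. Together these points raise one question: which equilibria can be reached if every player remains selfish?

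We answer it for *regular* Nash equilibria (invertible Hessian, positive definite diagonal blocks) when each player has at least two parameters. The obstruction from potential games turns out to be the only one. If the Hessian is strongly connected and has no weighted potential, then selfishness forces volumes to shrink and imposes nothing else. In particular, selfish learners can converge locally for almost every regular Hessian, including strict saddles of gradient descent.

Gradient play is known to avoid some Nash equilibria [Maz], and unequal learning rates can change stability [Cha]. The closest work is [Mah], which selects equilibria using state-dependent metrics. It identifies trace and determinant obstructions and characterises when a stable point can be destabilised, but does not characterise which points can be stabilised. Auxiliary states can stabilise any isolated completely mixed equilibrium of a polymatrix game [Too], with no requirement that moves be improvements. Convergence of better replies has been studied for games with scalar actions [Fri] [Din], and connectivity of best replies for large finite games [Joh]. Our dichotomy is similar in spirit to McKelvey's theorem on majority voting [McK] and to stabilisation by rotation [Cra]. Its proof uses the Lie wedge method of control theory [Jur] [Hil].

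Section 2 defines selfish learning and gives a strong Nash equilibrium it cannot reach. Section 3 proves the dichotomy, derives the exact convergence criterion, and examines its limits. Section 4 gives a single algorithm attaining the criterion.

## 2 Selfish Learning

### 2.1 Differentiable Games

There are $n$ players with parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$, where $\theta^i\in\mathbb R^{d_i}$, and twice continuously differentiable losses $L^i$. The simultaneous gradient $\xi$ has components $\xi^i=\nabla_iL^i$. The Hessian $H=\nabla\xi$ has blocks $H_{ij}$, with $H_{ii}$ symmetric. We write $X\succ0$ if $v^\top Xv>0$ for all $v\neq0$, without requiring symmetry, and similarly $X\succeq0$. Norms are Euclidean or the induced operator norms.

**Definition 2.1.** A matrix $H$ is *regular* if it is invertible and each $H_{ii}$ is symmetric positive definite. A point $\bar\theta$ is a *regular Nash equilibrium* if $\xi(\bar\theta)=0$ and $H(\bar\theta)$ is regular.

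From now on $H$ denotes the Hessian at such a point. The *quadratic game* of $H$ has losses
$$L^i=\tfrac12\langle\theta^i,H_{ii}\theta^i\rangle+\sum_{j\ne i}\langle\theta^i,H_{ij}\theta^j\rangle ,$$
so that $\xi=H\theta$. Adding to $L^i$ a function of opponent parameters alone changes nothing below.

**Definition 2.2.** A sequence $\theta_0,\theta_1,\dots$ is *selfish* if at each step at most one player moves, and that player's loss does not increase.

This allows moves of any size, chosen with full knowledge of the game. Our positive results use a much narrower class.

### 2.2 Steps and Schedules

Throughout, fix a learning rate $\alpha>0$ with $2\alpha\|H_{ii}\|<1$ for all $i$.

**Definition 2.3.** A *step* of player $i$ is an update
$$\theta^i\leftarrow\theta^i-\alpha X\xi^i(\theta),\qquad X\in\mathbb R^{d_i\times d_i},\quad\|X-I\|<1 .$$
A *schedule* is a non-empty finite list of steps.

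A step is thus gradient descent with an adjustment shorter than the gradient. We also view $X$ as a $d\times d$ matrix supported on the $i$th diagonal block. The *Jacobian* of a schedule at $\bar\theta$ is then
$$M=(I-\alpha X_mH)\cdots(I-\alpha X_1H),$$
and we write $\Sigma(H)$ for the set of all these Jacobians.

Ostrowski's Theorem [Ort, 10.1.3] states that iterating a continuously differentiable map converges locally, at a linear rate, to any fixed point where its Jacobian has spectral radius $\rho<1$. Repeating a schedule therefore converges locally if $\rho(M)<1$.

**Proposition 2.4.** Near $\bar\theta$, and everywhere in the quadratic game, the mover's loss strictly decreases along the whole segment of a step unless $\xi^i=0$. Every $M\in\Sigma(H)$ satisfies $0<\det M<1$.

*Proof.* The condition $\|X-I\|<1$ says that $\|Xv\|^2<2\langle v,Xv\rangle$ for all $v\ne0$. Near $\bar\theta$ the mover's own Hessian has norm at most $1/(2\alpha)$. The derivative of $L^i$ along the segment is therefore at most
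$$-\alpha\langle\xi^i,X\xi^i\rangle+\tfrac\alpha2\|X\xi^i\|^2<0 ,$$
where $\xi^i\neq0$ is evaluated at the start of the step.

Next, $\det(I-\alpha XH)=\det(I-\alpha XH_{ii})$, which is positive since $\|\alpha XH_{ii}\|<1$. Apply the first claim to the quadratic game with all opponents at zero. It shows that $I-\alpha XH_{ii}$ strictly contracts the norm defined by $H_{ii}$, so its determinant is below $1$. □

The determinant bound is a discrete form of the trace condition in [Mah, Th. 1].

### 2.3 Potential Saddles versus Strong Nash Equilibria

Draw an arrow from player $j$ to player $i$ when $H_{ij}\ne0$. A *component* is a strongly connected component $C$ of this graph, and $H$ is *connected* if there is only one. Components can be ordered so that $H$ is block triangular. Each diagonal block $H_C$ is then regular and connected.

**Definition 2.5.** $H$ is *potential* if $\Omega H$ is symmetric for some $\Omega=\operatorname{diag}(w_1I,\dots,w_nI)$ with all $w_i>0$. A *potential saddle* of $H$ is a component $C$ such that $H_C$ is potential and has a negative eigenvalue.

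If $H$ is potential then $\phi=\frac12\theta^\top\Omega H\theta$ is a weighted potential of the quadratic game in the sense of [Mon]: a move by player $i$ changes $\phi$ by $w_i$ times the change in $L^i$. Moreover $H$ is similar to the symmetric matrix $\Omega^{-1/2}(\Omega H)\Omega^{-1/2}$. Hence either all its eigenvalues are positive and $\phi$ is positive definite, or it has a negative eigenvalue and $\phi$ takes negative values.

**Example 2.6** (Twisted game). Let two players control $x,y\in\mathbb R^2$, let $R$ be the rotation by an angle $0\le\delta<2\pi/3$, and set
$$L^1=\tfrac12\|x+2y\|^2,\qquad L^2=\tfrac12\|y+2Rx\|^2,\qquad H=\begin{pmatrix}I&2I\\2R&I\end{pmatrix}.$$
The origin is a regular Nash equilibrium and minimises both losses globally, so it is a strong Nash equilibrium in the sense of [Let, Def. 2.18]. The eigenvalues of $H$ are $1\pm2e^{\pm i\delta/2}$. Two have negative real part, so the origin is a strict saddle and not an SFP.

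For $\delta=0$ we have two copies of [Let, Ex. 2.16], with potential
$$\phi=\tfrac12\|x\|^2+2\langle x,y\rangle+\tfrac12\|y\|^2 .$$
No selfish sequence from the open cone $\{\phi<0\}$ converges to the origin. Hence no selfish algorithm converges locally to all strong Nash equilibria.

For $\delta>0$ the Hessian is not potential, since $w_1I=w_2R^\top$ has no positive solution. We will see that this alone makes the origin reachable, however small $\delta$ is.

## 3 Theoretical Results

### 3.1 The Dichotomy

**Theorem 3.1.** Let $H$ be regular and connected, with $d_i\ge2$ for all $i$. Exactly one of the following holds.

1. $H$ is potential.
2. $\Sigma(H)=\{M\in\mathbb R^{d\times d}:0<\det M<1\}$.

The intuition is that a player with two parameters can move almost along a level set of their loss, and such moves are almost reversible. We show that the reversible directions either preserve a quadratic form, which must then be a weighted potential, or include every traceless matrix. The precise statement is the following.

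**Proposition 3.2.** Let $H$ be regular, connected and not potential, with all $d_i\ge2$. Let $\mathcal S$ be a closed set of $d\times d$ matrices, closed under multiplication, on which $|\det|\le1$. Assume $e^{-XH}\in\mathcal S$ for every $X\succeq0$ supported on one diagonal block. Then $\mathcal S$ contains every $M$ with $0<\det M\le1$.

*Proof of Theorem 3.1, given Proposition 3.2.* If $H$ is potential then no $M\in\Sigma(H)$ increases $\phi$. Since $\phi(u)>0$ for some $u$, this excludes any matrix of determinant $1/2$ with $Mu=2u$. So the second alternative fails.

Otherwise let $\mathcal S$ be the closure of $\Sigma(H)$. If $X\succ0$ on one block, then $X/(\alpha k)$ defines a step for large $k$, and $(I-XH/k)^k\to e^{-XH}$. The case $X\succeq0$ follows by closure. By Propositions 2.4 and 3.2, $\Sigma(H)$ is a dense subset of $\{0<\det<1\}$.

Take any $M$ with $0<\det M<1$. By Proposition A.2, $\Sigma(H)$ contains a non-empty open set $O$ on which $\det>\det M$. Then $MO^{-1}$ is an open subset of $\{0<\det<1\}$, so it meets $\Sigma(H)$. Hence $M\in\Sigma(H)\,O\subseteq\Sigma(H)$. □

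### 3.2 Reversible Directions

This section proves Proposition 3.2.

We first normalise. Let $D=\operatorname{diag}(H_{ii}^{-1/2})$, and replace $H$ by $DHD$ and $\mathcal S$ by $D^{-1}\mathcal SD$. The hypotheses and conclusion are unchanged, because $D$ commutes with every $\Omega$ and
$$e^{-X(DHD)}=D^{-1}e^{-(DXD)H}D .$$
So we may assume $H_{ii}=I$. Write $V_i\subseteq\mathbb R^d$ for the coordinate subspace of player $i$.

Define
$$\mathcal W=\{Y:e^{tY}\in\mathcal S\text{ for all }t\ge0\},\qquad\mathfrak g=\mathcal W\cap-\mathcal W,\qquad\mathcal E=\mathcal W-\mathcal W .$$
We use three standard facts, proved in Proposition A.1.

- **(W1)** $\mathcal W$ is a closed convex cone, invariant under conjugation by $e^Z$ for $Z\in\mathfrak g$.
- **(W2)** $\mathfrak g$ is a Lie algebra of traceless matrices, and $[\mathfrak g,\mathcal E]\subseteq\mathcal E$.
- **(W3)** If $Y+tY'\in\mathcal W$ for all real $t$, then $Y'\in\mathfrak g$.

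For $X$ supported on one block, the hypothesis gives $-XH\in\mathcal W$ if $X\succeq0$. In particular $XH\in\mathfrak g$ if $X$ is antisymmetric.

**Lemma 3.3.** The only $\mathfrak g$-invariant subspaces are $0$ and $\mathbb R^d$.

*Proof.* Let $F$ be invariant, and suppose $(Hx)^i\ne0$ for some $x\in F$. As $d_i\ge2$, some antisymmetric $X$ on block $i$ gives a non-zero vector $v=XHx\in F\cap V_i$. For antisymmetric $X'$ on that block we have $X'Hv=X'v$, and these vectors fill the orthogonal complement of $v$ in $V_i$. Hence $V_i\subseteq F$.

If $F\neq0$, invertibility of $H$ gives at least one such $i$. If $V_j\subseteq F$ and $H_{ij}\ne0$, the same argument gives $V_i\subseteq F$. Connectedness yields $F=\mathbb R^d$. □

Now let $U\subseteq V_1$ be the plane spanned by the first two coordinate vectors $e_1,e_2$, and let
$$K=\{y:u^\top Hy=0\text{ for all }u\in U\}.$$
Then $\mathbb R^d=U\oplus K$, and we write linear maps in the corresponding block form
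$$\begin{pmatrix}P&A\\B&T\end{pmatrix}.$$
We identify $P\in\operatorname{End}(U)$ with $\operatorname{diag}(P,0)$, and write $(A,B)$ for a map with $P=T=0$. If $X$ is supported on the first two coordinates, then $XH$ has block form $\operatorname{diag}(X,0)$. So $-P\in\mathcal W$ whenever $P\succeq0$. It follows that $\operatorname{End}(U)\subseteq\mathcal E$, and that the quarter-turn $J$ of $U$ lies in $\mathfrak g$.

Every $2\times2$ matrix splits as $P=P_++P_-$. Here $P_+\in\operatorname{span}(I,J)$ commutes with $J$, while $P_-$ is symmetric, traceless and anticommutes with $J$. The operator $[J,[J,\cdot]]$ acts as $0$ on maps $\operatorname{diag}(P_+,T)$, as $-1$ on maps $(A,B)$, and as $-4$ on maps $P_-$. It preserves $\mathfrak g$, so
$$\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\mathfrak g_2 ,$$
where the summands consist of the elements of $\mathfrak g$ of these three types, in that order. We record the brackets
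$$[J,(A,B)]=(JA,-BJ),\qquad[\operatorname{diag}(P,T),(A,B)]=(PA-AT,\;TB-BP),\tag{1}$$
$$[(A,B),(A',B')]=\operatorname{diag}(AB'-A'B,\;BA'-B'A).\tag{2}$$

**Lemma 3.4.** Every $y\in K$ equals $Be_1$ for some $(A,B)\in\mathfrak g_1$. If $y\in K$ satisfies $Ay=0$ for all $(A,B)\in\mathfrak g_1$, then $y=0$.

*Proof.* The vectors $Be_1$ form a subspace $K'$. By the first identity in (1), it contains the range of every such $B$. So $U\oplus K'$ is invariant under $\mathfrak g_1$ and $\mathfrak g_2$. By the second identity it is invariant under $\mathfrak g_0$ too, and Lemma 3.3 gives $K'=K$.

The common kernel of the maps $A$ is annihilated by $\mathfrak g_1$ and $\mathfrak g_2$. It is invariant under $\mathfrak g_0$, since $Ay=0$ and $(PA-AT)y=0$ imply $ATy=0$. Being a proper subspace of $\mathbb R^d$, it is zero. □

The dichotomy is decided by whether $\mathfrak g_2$ vanishes.

**Lemma 3.5.** If $\mathfrak g_2\ne0$, then $\mathfrak g$ contains every traceless matrix.

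*Proof.* For non-zero $P\in\mathfrak g_2$, the matrices $P$, $[J,P]$ and $J$ span the traceless maps $\mathfrak{sl}(U)$. So $\mathfrak{sl}(U)\subseteq\mathfrak g$.

Take a non-zero nilpotent $N\in\mathfrak{sl}(U)$ and any $Y\in\mathcal W$. By (W1),
$$e^{tN}Ye^{-tN}=Y+t[N,Y]-t^2NYN\in\mathcal W .$$
As $N$ has rank one, $NYN$ is a multiple of $N$ and lies in $\mathfrak g$. We may therefore drop the last term, and (W3) gives $[N,Y]\in\mathfrak g$. Nilpotents span $\mathfrak{sl}(U)$, so $[\mathfrak{sl}(U),\mathcal E]\subseteq\mathfrak g$.

Let $(A,B)\in\mathfrak g_1$. Bracketing with $I_U\in\mathcal E$ gives $(A,-B)\in\mathcal E$ by (W2), so $(A,0)$ and $(0,B)$ lie in $\mathcal E$. Bracketing these once or twice with $\mathfrak{sl}(U)$ shows that $(PA,0)$ and $(0,BP)$ lie in $\mathfrak g$ for every $P\in\operatorname{End}(U)$.

By Lemma 3.4, the rows of the maps $A$ span $K^*$ and the columns of the maps $B$ span $K$. Hence $\mathfrak g$ contains all off-diagonal maps. By (2) it contains $\operatorname{diag}(AB,-BA)$ for arbitrary $A$ and $B$. Together with $\mathfrak{sl}(U)$, these span the traceless block-diagonal maps. □

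**Lemma 3.6.** If $\mathfrak g_2=0$, then $AB'=(A'B)^\top$ for all $(A,B),(A',B')\in\mathfrak g_1$.

*Proof.* By (2), the assumption gives
$$(AB')_-=(A'B)_-\,.\tag{3}$$
It remains to treat the other part. Identify $\operatorname{span}(I,J)$ with $\mathbb C$, so that transposition is conjugation. By (1), $\mathfrak g_1$ is a complex vector space under $\beta\cdot(A,B)=(\beta A,B\beta^\top)$, and $(AB')_+$ is a sesquilinear form on it. We must show that this form is Hermitian. By polarisation, it suffices to show that it is real on the diagonal.

Fix $Z=(A,B)\in\mathfrak g_1$ and write $m=AB=\beta+\gamma$, with $\beta=m_+=aI+bJ$ and $\gamma=m_-$. Suppose for contradiction that $b\ne0$. From (1) and (2),
$$[Z,[J,Z]]=\operatorname{diag}(-mJ-Jm,\;2BJA),$$
$$Z':=[[Z,[J,Z]],Z]=\big(-(3mJ+Jm)A,\;B(3Jm+mJ)\big)\in\mathfrak g_1 .$$
Applying (3) to $Z$ and $Z'$ gives $(6mJm+m^2J+Jm^2)_-=0$. The matrix $m^2J+Jm^2$ commutes with $J$, so
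$$0=(mJm)_-=\beta J\gamma+\gamma J\beta=J(\beta-\beta^\top)\gamma=-2b\gamma .$$
Hence $\gamma=0$ and $m=\beta$. Now $\frac14[J,Z']=(\beta A,B\beta)$. Subtracting $\beta\cdot Z$ leaves $(0,2bBJ)\in\mathfrak g_1$, and so $N=(0,B)\in\mathfrak g_1$ by (1).

For $P\in\operatorname{End}(U)$ with $P\succeq0$, (W1) gives
$$e^{tN}(-P)e^{-tN}=-P-t\,(0,BP)\in\mathcal W$$
for all real $t$. By (W3) and linearity, $(0,BP)\in\mathfrak g_1$ for every $P\in\operatorname{End}(U)$. Applying (3) to $Z$ and $(0,BP)$ gives $(\beta P)_-=0$ for every $P$. This is impossible since $\beta$ is invertible. □

**Lemma 3.7.** If $\mathfrak g_2=0$, then $H$ is potential.

*Proof.* We construct an invariant symmetric form, show that its matrix is $\Omega H$, and then show that the weights are positive.

*(i) The form.* Let $Q$ be the Euclidean inner product on $U$, let $U$ and $K$ be $Q$-orthogonal, and set
$$Q(Bu,y)=-\langle u,Ay\rangle\qquad\text{for }(A,B)\in\mathfrak g_1,\ u\in U,\ y\in K.\tag{4}$$
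Every $y\in K$ has the form $B'u'$ by Lemma 3.4, and the right side then equals $-\langle u',A'Bu\rangle$ by Lemma 3.6. So it depends only on the vectors $Bu$ and $y$, and is symmetric in them. It is linear in $y$, so $Q$ is a symmetric bilinear form on $\mathbb R^d$.

Call $Z$ *skew* if $Q(Zx,x')+Q(x,Zx')=0$ for all $x,x'$. Elements of $\mathfrak g_1$ are skew by (4). Take $Z_0=\operatorname{diag}(P,T)\in\mathfrak g_0$ with $P=aI+bJ$. Applying (4) to $(PA-AT,TB-BP)\in\mathfrak g_1$ and rearranging gives
$$Q(TBu,y)+Q(Bu,Ty)=-\langle Pu,Ay\rangle-\langle u,PAy\rangle=2a\,Q(Bu,y).$$
So $Z_0-aI_d$ is skew. The kernel of $Q$ is therefore $\mathfrak g$-invariant, and it is zero by Lemma 3.3. Skew maps of a non-degenerate form are traceless, and so is $Z_0$, which forces $a=0$. Thus every element of $\mathfrak g$ is skew.

*(ii) The weights.* Fix $i$ and let $K_i=\{y:(Hy)^i=0\}$, so that $\mathbb R^d=V_i\oplus K_i$. For antisymmetric $X$ on block $i$, the skew maps $XH$ vanish on $K_i$ and their ranges span $V_i$. Hence $Q(V_i,K_i)=0$. On $V_i$, the symmetric matrix of $Q$ commutes with every antisymmetric matrix, so it equals $w_iI$ for some $w_i$.

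It follows that $Q(v,x)=w_i\,v^\top Hx$ for all $v\in V_i$ and $x\in\mathbb R^d$. So the matrix of $Q$ is $\Omega H$, with $w_1=1$. Each $w_i$ is non-zero since $Q$ is non-degenerate.

*(iii) The signs.* Suppose $w_j<0$. Then $Q$ takes negative values, so $Q(y,y)<0$ for some $y\in K$. Write $y=Be_1$ with $Z=(A,B)\in\mathfrak g_1$. The matrix $AB$ is symmetric by Lemma 3.6, and $\langle e_1,ABe_1\rangle>0$ by (4). So its largest eigenvalue is $s^2$ for some $s>0$.

If $ABu=s^2u$ with $u\neq0$, then $su+Bu$ is an eigenvector of $Z$ with eigenvalue $s$. Let $p$ be the minimal polynomial of $AB$, whose roots are real and simple. Since $Z^2=\operatorname{diag}(AB,BA)$, the polynomial $z^2p(z^2)$ annihilates $Z$. It has $s$ as a simple root, and all other roots have smaller real part. Therefore
$$e^{-st}e^{tZ}\to\Pi\qquad\text{as }t\to\infty,$$
where $\Pi\neq0$ is the spectral projection onto $\ker(Z-sI)$.

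Let $G$ be the group generated by the exponentials of $\mathfrak g$, and let $\Gamma(x)$ be the map $x'\mapsto Q(x,x')\,x$. Since $G$ preserves $Q$, we have $g\Gamma(x)g^{-1}=\Gamma(gx)$ for $g\in G$. For $v\in V_i$ we have $\Gamma(v)=w_i\,vv^\top H$, so
$$-\Gamma(u)\in\mathcal W\ \text{ for }u\in U,\qquad\Gamma(v)\in\mathcal W\ \text{ for }v\in V_j .$$
By Lemma 3.3, $GV_j$ spans $\mathbb R^d$. Choose $g\in G$ and $v\in V_j$ with $x=\Pi gv\neq0$. By (W1),
$$\Gamma(x)=\lim_{t\to\infty}e^{-2st}\,\Gamma(e^{tZ}gv)\in\mathcal W .$$
Write $x=u+y'$ with $u\in U$ and $y'\in K$. The equation $Zx=sx$ reads $Ay'=su$ and $Bu=sy'$. So $u\ne0$ and $Z(u-y')=-s(u-y')$, which gives $\Pi(2u)=x$. Hence
$$-\Gamma(x)=\lim_{t\to\infty}-e^{-2st}\,\Gamma(2e^{tZ}u)\in\mathcal W .$$
Thus $\Gamma(x)\in\mathfrak g$. Its upper-left block is $uu^\top$, and $(uu^\top)_-\ne0$. This contradicts $\mathfrak g_2=0$, so all weights are positive. □

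*Proof of Proposition 3.2.* Since $H$ is not potential, Lemmas 3.7 and 3.5 show that $\mathfrak g$ contains all traceless matrices. Their exponentials generate $\mathrm{SL}_d(\mathbb R)$, which therefore lies in $\mathcal S$. For $t\geq0$, the matrix $e^{-te_1e_1^\top H}\in\mathcal S$ has determinant $e^{-t}$. Products give every matrix with determinant in $(0,1]$. □

### 3.3 Local Convergence

We can now drop connectedness and state the exact criterion.

**Theorem 3.8.** Let $H$ be regular, with all $d_i\ge2$. The following are equivalent.

1. $H$ has no potential saddle.
2. Some schedule has a Jacobian with $\rho(M)<1$. Repeating it converges locally to $\bar\theta$ in every game with $\xi(\bar\theta)=0$ and $\nabla\xi(\bar\theta)=H$.
3. In the quadratic game of $H$, every point near the origin starts a selfish sequence converging to the origin.

*Proof.* (1) ⇒ (2). Consider the quadratic game of one component $H_C$. If $H_C$ is not potential, Theorem 3.1 provides a schedule with Jacobian $I/2$. Otherwise its potential $\phi$ is positive definite, and we let each player of $C$ take one step with $X=I$. By Proposition 2.4, this round strictly decreases $\phi$ unless all gradients vanish, which happens only at the origin. In both cases we obtain a Jacobian $M_C$ with $\rho(M_C)<1$.

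Run these schedules one after another in the full game. Each factor $I-\alpha XH$ is block triangular, with identity diagonal blocks outside the mover's component. The product has diagonal blocks $M_C$, so its spectral radius is below $1$.

(2) ⇒ (3). This follows from Proposition 2.4.

(3) ⇒ (1). Suppose $C$ is a potential saddle, with potential $\phi$. Start with all players outside $C$ at zero and $\phi(\theta^C)<0$. Such points exist arbitrarily near the origin.

Call a player *upstream* if they lie outside $C$ and have a directed path into $C$. Gradients of upstream players depend only on upstream parameters. Each of them is therefore at their unique best response, and by induction none ever moves in a selfish sequence. A move by $i\in C$ then changes $\phi$ by $w_i$ times the change in $L^i$, and other moves leave $\phi$ unchanged. So $\phi$ never exceeds its negative initial value, and the sequence cannot converge to the origin. □

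Every regular SFP satisfies (1), since $H\succeq0$ implies $H_C\succeq0$. So does almost every regular $H$. Indeed, for $n\ge2$ it suffices that all blocks be non-zero and that $H_{12}$ not be proportional to $H_{21}^\top$.

The criterion does not depend on players taking turns. The next result uses simultaneous updates, with each player's direction aligned with their own gradient.

**Proposition 3.9.** Let $H$ be regular, with all $d_i\ge2$. Given block-diagonal $X_1,\dots,X_m\succ0$, consider the cycle that applies $\theta\leftarrow\theta-\eta X_r\xi$ for $\lfloor1/\eta\rfloor$ iterations, for $r=1,\dots,m$ in order. The $X_r$ can be chosen so that the Jacobian of this cycle has $\rho<1$ for all small $\eta>0$ if and only if $H$ has no potential saddle.

*Proof.* Assume there is no potential saddle. For a potential component, $\rho(e^{-H_C})<1$. For any other component, apply Proposition 3.2 to the closure of all finite products of matrices $e^{-XH_C}$ with $X\succeq0$ block diagonal. Each factor has determinant $e^{-\operatorname{tr}(XH_C)}\le1$, so the proposition applies and some product has norm below $1$.

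Concatenating as before gives a product of matrices $e^{-X_rH}$ with $\rho<1$. This persists after a small perturbation making each $X_r\succ0$. The Jacobian of the cycle tends to this product as $\eta\to0$.

Conversely, let $C$ be a potential saddle. In the quadratic game of $H_C$, one iteration changes $\phi$ by $-\eta\langle\xi,\Omega X_r\xi\rangle+O(\eta^2\|\xi\|^2)$, with $X_r$ restricted to $C$. This is non-positive for small $\eta$. Orbits with $\phi<0$ do not tend to zero, so the corresponding diagonal block of the Jacobian has $\rho\ge1$. □

### 3.4 Non-Convergence

It is noted in [Let, Rem. 3.8] that pointing in the direction of a convergent method does not prove convergence. The dichotomy shows how widely this warning applies, even when every mover strictly improves.

**Corollary 3.10.** Let $H$ be regular and connected, with all $d_i\ge2$. In the quadratic game, all selfish sequences are bounded if and only if $H$ is potential with positive eigenvalues. If $H$ is not potential, any non-zero point can be carried exactly to any other by a schedule, and some repeated schedule diverges from almost every initial point.

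*Proof.* If $H$ is not potential, apply Theorem 3.1. Some matrix of determinant $1/2$ maps any given non-zero vector to any other. The matrix $\operatorname{diag}(2,\frac14,\dots,\frac14)$ gives divergence off a hyperplane.

If $H$ is potential with positive eigenvalues, selfish sequences stay in bounded sublevel sets of $\phi$. If it is potential with a negative eigenvalue, run rounds of steps with $X=I$ from a point with $\phi<0$. Each round strictly decreases $\phi$ away from the origin. By homogeneity and compactness, the decrease is at least $c\|\theta\|^2\geq c'|\phi|$ for constants $c,c'>0$. Hence $\phi\to-\infty$. □

For instance, take $L^1=-L^2=\frac12\|x\|^2+\epsilon\langle x,y\rangle-\frac12\|y\|^2$ with $x,y\in\mathbb R^2$. The origin is an SFP, yet a divergent selfish schedule exists for every $\epsilon\ne0$.

### 3.5 Caveat

Three features of these results cannot be removed.

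**Scalar players.** Take three players with one parameter each and $H=I-N$, where $N$ has zero diagonal and all other entries above $1/2$. Generically $H$ is invertible and $N_{12}N_{23}N_{31}\ne N_{21}N_{32}N_{13}$, so it is regular, connected and not potential. A step replaces $\theta^i$ by a convex combination of $\theta^i$ and $\sum_jN_{ij}\theta^j$. The set $\{\theta:\min_i\theta^i\ge c\}$ is therefore invariant for every $c>0$, and no schedule converges locally. So Theorem 3.8 fails without a hypothesis on dimensions.

**Time dependence.** Consider a memoryless rule $\theta\leftarrow\theta-v(\theta)$, with $v$ differentiable, $v(\bar\theta)=0$ and $\langle v,\xi\rangle\ge0$ near $\bar\theta$. Then $\nabla v(\bar\theta)=XH$ with $X\succeq0$, so $\det X\ge0$. If $\det H<0$ then $\det\nabla v(\bar\theta)\le0$, and the Jacobian of the update has a real eigenvalue at least $1$; compare [Mah, Rem. 1]. Ostrowski's criterion thus fails for all such rules on an open set of regular Hessians. This set contains the two-player matrix with $H_{11}=H_{22}=I$ and $H_{12}=H_{21}=\operatorname{diag}(2,0)$. Schedules succeed on almost all of it.

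**Speed.** Convergence can be arbitrarily slow near a potential saddle, even when $H$ is well conditioned.

**Proposition 3.11.** In the twisted game with $\delta>0$, start from $\theta_0=(e,-e)$ with $\|e\|=1$. Any selfish sequence staying in the ball $\|\theta\|\le r$ needs at least $3/(8\delta r^2)$ moves to halve its distance to the origin.

*Proof.* Let $\phi$ be as in Example 2.6. Moves of player 1 do not increase $\phi$. Since $L^2-\phi-2\langle y,(R-I)x\rangle$ depends only on $x$, a move of player 2 increases $\phi$ by at most
$$2\|R-I\|\,\|x\|\,\|\Delta y\|\le4\delta\|x\|\sqrt{r^2-\|x\|^2}\le2\delta r^2 .$$
Initially $\phi=-1$. Since $\phi\ge-\frac12\|\theta\|^2$, we have $\phi\ge-\frac14$ once $\|\theta\|\le\frac12\|\theta_0\|$. The bound follows. □

## 4 Selfish Switching

### 4.1 The Algorithm

The schedules of Theorem 3.8 depend on $H$. We remove this dependence with a search through controllers, an idea from adaptive control due to Mårtensson [Mar]. Fix an enumeration $\sigma_1,\sigma_2,\dots$ of all schedules with rational matrices. It depends only on $d_1,\dots,d_n$.

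> **Algorithm 1: Selfish Switching**
>
> **Input:** initial parameters $\theta$ and learning rate $\alpha$.
>
> Set $k=1$ and repeat:
> 1. Record $b=\|\xi(\theta)\|$.
> 2. Run the schedule $\sigma_k$ once.
> 3. If $\|\xi(\theta)\|>b/2$, increase $k$ by one.

Each move uses only the mover's own gradient. As in SOS, the players also share a test on $\|\xi\|$, so the algorithm is not uncoupled in the sense of [Har].

### 4.2 Theoretical Guarantees

**Theorem 4.1.** Assume all $d_i\ge2$. Let $\bar\theta$ be a regular Nash equilibrium of any differentiable game, and let $2\alpha\|H_{ii}\|<1$ for all $i$.

1. If $H$ has no potential saddle, then from every point near $\bar\theta$, Algorithm 1 produces a selfish sequence converging to $\bar\theta$ at a linear rate.
2. If $H$ has a potential saddle, then no algorithm producing selfish sequences converges locally in the quadratic game of $H$.

*Proof.* The second claim is part of Theorem 3.8.

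For the first, $\xi$ is a local coordinate system near $\bar\theta$ because $H$ is invertible. In these coordinates, each schedule is a continuously differentiable map fixing $0$, with Jacobian $HMH^{-1}$. Repeat the schedule from Theorem 3.8 often enough that this Jacobian has norm below $1/2$. Both this condition and $\|X-I\|<1$ are open, so some rational schedule $\sigma_q$ has the same property.

There are therefore $r>0$ and $c\ge1$ such that, on the coordinate ball $\|\xi\|<r$, the schedule $\sigma_q$ at least halves $\|\xi\|$ while $\sigma_1,\dots,\sigma_{q-1}$ multiply it by at most $c$. Shrinking $r$, all intermediate points of these schedules stay where the coordinates and Proposition 2.4 are valid.

Start in the coordinate ball $\|\xi\|<rc^{-q}$. Each round either halves $\|\xi\|$ or increases $k$. By induction, every round starts in the ball of radius $r$ and $k$ never exceeds $q$. So all but at most $q-1$ rounds halve $\|\xi\|$. Only finitely many schedules are used, so rounds have bounded length and convergence is linear. □

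In particular, Algorithm 1 converges locally to the strong Nash equilibrium of the twisted game for every $0<\delta<2\pi/3$, while no selfish algorithm does so for $\delta=0$.

## 5 Conclusion

Potential games suggest that selfish learners should aim only for equilibria that resemble minima. For regular Nash equilibria with at least two parameters per player, this intuition is correct on potential components and nowhere else. Selfish learners can converge locally whenever no component is a potential saddle, and this class of Hessians cannot be enlarged. Under the same hypotheses, this also determines which strong Nash equilibria of quadratic games selfish play can reach from all nearby points.

Algorithm 1 establishes what is possible and is not meant as a practical method. We give no bound on its search time or basin of attraction, and it does not distinguish strong equilibria from poor ones. Finding short schedules, and finding the criterion when some players have a single parameter, remain open.

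## Appendix A: Matrix Semigroups

**Proposition A.1.** Properties (W1)–(W3) hold.

*Proof.* The set $\mathcal W$ is a closed cone because $\mathcal S$ is closed. It is closed under addition by the product formula $e^{Y+Y'}=\lim_k(e^{Y/k}e^{Y'/k})^k$. If $Z\in\mathfrak g$ then $e^{\pm Z}\in\mathcal S$, so conjugation by $e^Z$ preserves $\mathcal S$ and hence $\mathcal W$. This proves (W1).

Conjugation by $e^{tZ}$ then preserves the subspaces $\mathfrak g$ and $\mathcal E$, and differentiating at $t=0$ gives the bracket relations. The bound $e^{t\operatorname{tr}Z}\le1$ for all real $t$ forces $\operatorname{tr}Z=0$. This proves (W2).

For (W3), divide by $|t|$ and let $t\to\pm\infty$. □

**Proposition A.2.** If $\Sigma(H)$ is dense in a non-empty open set of matrices, then it has interior points arbitrarily close to $I$.

*Proof.* Let $\Phi_N$ be the product of the factors $I-\alpha XH$ over $N$ rounds in which players $1,\dots,n$ move in order. View it as a polynomial map of $nN$ unconstrained matrices $X$. Let $\mathfrak p_N$ be the ideal of real polynomials vanishing on its image. It is prime, being the kernel of a homomorphism into a polynomial ring.

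Setting a round to zero shows that $\mathfrak p_{N+1}\subseteq\mathfrak p_N$. Chains of prime ideals in $d^2$ variables have length at most $d^2$, so this sequence stabilises. Its final term vanishes on $\Sigma(H)$, and is zero by density. Hence the $d^2$ entries of $\Phi_N$ are algebraically independent for some $N$.

By the Jacobian criterion for algebraic independence, the derivative of $\Phi_N$ has rank $d^2$ outside a proper algebraic subset. The tuples satisfying $\|X-I\|<1$ form an open set with $0$ in its closure, so full-rank points occur among them arbitrarily close to $0$. The map $\Phi_N$ is open near such points, and $\Phi_N(0)=I$. □
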